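# Worst-Case Tails and Limit Laws in Fixed Design Regression with Mixingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_n(x)=\sum_i W_{ni}(x)Y_i^{(n)}$ be a linear estimator in a fixed design regression whose errors form a heterogeneous $L^2$-mixingale, bounded in $L^r$ for some $2<r<\infty$. We study $S_n$, the centered estimator divided by the Euclidean norm of its weights, without assuming near epoch dependence. Suppose that the normalized weights are uniformly small and that the $L^r$ bound is one. Suppose also that either the errors are martingale differences, or the weights are scattered in time and the mixingale numbers satisfy $\sum\psi_m/\sqrt m<\infty$. Then, for $z>0$, the supremum of $P(S_n\ge z)$ over such errors converges to $P(F\ge z^2)$, where $F$ has Fisher's distribution with $r/(r-1)$ and $r$ degrees of freedom. We also obtain the best constant in the asymptotic two-sided bound $Kz^{-r}$; it is $5$ when $r=4$. Under a polynomial summability condition on $\psi_m$, all possible limit laws of $S_n$ are determined for scattered weights and for slowly varying weights.

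## 1. Introduction and Definitions

Observations
$$Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)},\qquad i=1,\dots,n,$$
are taken at nonrandom points of a compact subset of $\mathbb R^p$. The index $i$ is time, and the errors have mean zero. At a fixed point $x$, the regression function is estimated by $g_n(x)=\sum_iW_{ni}(x)Y_i^{(n)}$, where the weights are nonrandom and not all zero. Put
$$n_x=\Big(\sum_iW_{ni}^2(x)\Big)^{-1},\qquad w_i=\sqrt{n_x}\,W_{ni}(x),\qquad S_n=\sqrt{n_x}\,\big(g_n(x)-Eg_n(x)\big).$$
We usually omit the row index $n$, and set $w_i=0$ outside the row. Thus $\sum w_i^2=1$ and $S_n=\sum w_i\varepsilon_i$.

Georgiev [5] studied $g_n$ for independent errors, and Fan [4] proved its consistency for mixingale errors. To treat the asymptotic distribution, Fan added two kinds of conditions on the errors: bounded moments of some order $r>2$, and near epoch dependence on a mixing array. The rates required in central limit theorems of this type were later reduced; see de Jong [3].

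We ask what can be said about the distribution of $g_n(x)$ when the moment bound is kept and near epoch dependence is dropped. Which limits can occur, and what replaces the normal table in a confidence bound?

Martingale limit theorems [6] require the conditional variances to stabilize, and the mixingale condition does not make them do so. Without stabilization, the main tool is Rio's inequality [14]: for martingale differences $d_i$ and $q\ge2$,
$$\Big\|\sum d_i\Big\|_q^2\le(q-1)\sum\|d_i\|_q^2.\tag{1}$$
For martingale difference errors with $\|\varepsilon_i\|_r\le1$, it gives $P(|S_n|\ge z)\le(r-1)^{r/2}z^{-r}$. Lesigne and Volný [9] showed that the power in such bounds is optimal. An exact worst-case tail is known when the conditional variances are confined to a fixed interval; see Peng and Zhou [13]. To our knowledge, neither the exact tail nor the best constant has been found under a bound on the $r$th moments.

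Section 2 shows that, for negligible weights, the asymptotic worst-case one-sided tail is given by an $F$ distribution whose degrees of freedom are conjugate exponents. This is proved for martingale differences and, if the weights are scattered, for mixingales with $\sum\psi_m/\sqrt m<\infty$. A version for any time order holds under summable bounds on the martingale projections. Section 3 determines all limit laws under a polynomial condition on $\psi_m$, for scattered and for slowly varying weights.

The upper bound uses Burkholder's method of special functions [11]. Huesmann and Trevisan [7] connected power costs on the volatility of a martingale with the porous medium equation. The second derivative of our special function is the dipole solution of that equation, due to Barenblatt and Zel'dovich [2]; see also [15]. We verify directly everything that we need about it.

Three definitions are needed. Throughout, $2<r<\infty$ and $r'=r/(r-1)$. Unless stated otherwise, $C$ denotes constants that depend only on $r$.

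**Definition 1.1.** Let $\psi_m\downarrow0$. The errors form an *$L^2$-mixingale with numbers $\psi_m$* if each row has a filtration $(\mathcal F_j)_{j\in\mathbb Z}$ such that, with $E_j=E(\cdot\mid\mathcal F_j)$,
$$\|E_{i-m}\varepsilon_i\|_2\le\psi_m,\qquad\|\varepsilon_i-E_{i+m}\varepsilon_i\|_2\le\psi_{m+1}\qquad(1\le i\le n,\ m\ge0).$$

**Definition 1.2.** The weights are

- *negligible* if $\max_i|w_i|\to0$;
- *scattered* if $\sum_i|w_iw_{i+h}|\to0$ for each $h\ge1$;
- *slowly varying* if $\sum_{i\in\mathbb Z}(w_{i+1}-w_i)^2\to0$.

**Definition 1.3.** For $z>0$, let $H_r(z)=P(F_{r',r}\ge z^2)$, where $F_{r',r}$ has the $F$ distribution with $r'$ and $r$ degrees of freedom. Explicitly,
$$H_r(z)=rK_r\int_z^\infty\frac{t^{r'-1}\,dt}{(t^2+r-1)^{(r+r')/2}},\qquad K_r=\frac{2(r-1)^{r/2}\,\Gamma((r+r')/2)}{r\,\Gamma(r/2)\,\Gamma(r'/2)}.\tag{2}$$

**Remark 1.1.** Definition 1.1 is that of McLeish [10], with bounded magnitude constants absorbed into $\psi_m$. By (2), $z^rH_r(z)\to K_r$ as $z\to\infty$. As $r\downarrow2$, $H_r(z)$ tends to Cantelli's bound $1/(1+z^2)$. As $r\to\infty$, it tends to $2(1-\Phi(z))$, the value given by the reflection principle.

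## 2. Worst-Case Tail Probabilities

The class $\mathcal E_n$ of possible error rows is specified by either of the following.

**Assumptions.** (B1) $\mathcal E_n$ consists of all martingale difference rows with $\|\varepsilon_i\|_r\le1$.

(B2) The weights are scattered, and $\mathcal E_n$ consists of all $L^2$-mixingale rows with numbers $\psi_m$ and with $\|\varepsilon_i\|_r\le1$. Here $(\psi_m)$ is a given sequence with $\psi_0\ge1$ and $\sum_{m\ge1}\psi_m/\sqrt m<\infty$.

The second class contains the first. Its summability condition is weaker than the condition $\sum\psi_m<\infty$ used in [4].

**Theorem 2.1.** *Let the weights be negligible, and assume (B1) or (B2). Then:*

(i) *Uniformly in $z>0$,*
$$\sup_{\mathcal E_n}P(S_n\ge z)\longrightarrow H_r(z).$$

(ii) *For every $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal E_n}P(|S_n|\ge z)\le K_rz^{-r},$$
*and no constant smaller than $K_r$ works for all $z$.*

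The proof rests on four lemmas. The first concerns the special function. Put $\theta=1-2/r$ and
$$\varphi(\xi)=\begin{cases}1,&\xi\le0,\\(1-\xi^{1+\theta})^{r/2},&0\le\xi\le1,\\0,&\xi\ge1.\end{cases}$$
With $\beta=\int_0^1\varphi$, define
$$U(\xi)=\frac1\beta\int_\xi^\infty\varphi,\qquad u(t,y)=U(yt^{-\theta/2})\quad(t>0,\ y\in\mathbb R),\qquad K=\frac{(r-1)^{r/2}}{r\beta}.$$
Then $u\ge1$ for $y\le0$, $0\le u\le1$ for $y\ge0$, and $u=0$ for $y\ge t^{\theta/2}$.

Since $(1+\theta)r/2=r-1$,
$$U''(\xi)=\frac{r-1}\beta\,\xi^\theta(1-\xi^{1+\theta})^{r/2-1}\quad(0\le\xi\le1),$$
and $U''=0$ elsewhere. As $r/2-1\ge\theta$, the function $U''$ is Hölder continuous of order $\theta$ on $\mathbb R$.

For $0<\xi=yt^{-\theta/2}<1$, put
$$v^*(t,y)=\frac1{r-1}\Big(\frac\xi t\Big)^{2/r}(1-\xi^{1+\theta}).$$

**Lemma 2.2.** (i) *For $t>0$, $y>0$ and $v\ge0$,*
$$\tfrac12v\,u_{yy}(t,y)-u_t(t,y)\le Kv^{r/2}.\tag{3}$$
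*Equality holds if $y<t^{\theta/2}$ and $v=v^*(t,y)$.*

(ii) *We have $K=K_r$ and*
$$H_r(z)=\min_{c>0}\{U(cz)+Kc^r\}.\tag{4}$$
*The only minimizer is $c=\xi(z)/z$, where*
$$\xi(z)^{1+\theta}=\frac{z^2}{z^2+r-1}.\tag{5}$$

**Proof.** (i) If $y\ge t^{\theta/2}$, the left side of (3) is zero. Otherwise, differentiation gives
$$\tfrac12u_{yy}=\tfrac12t^{-\theta}U''(\xi)=K\,\tfrac r2\,(v^*)^{r/2-1},\qquad u_t=\frac{\theta\,\xi\varphi(\xi)}{2\beta t}=K\big(\tfrac r2-1\big)(v^*)^{r/2}.$$
The left side of (3) is therefore the tangent line at $v^*$ to the convex function $Kv^{r/2}$.

(ii) The expression in (4) is strictly convex in $c$. With $\xi=cz$, its derivative vanishes when $z^r\varphi(\xi)=(r-1)^{r/2}\xi^{r-1}$, which is (5).

Write the minimum as $h(z)=U(\xi(z))+K\xi(z)^rz^{-r}$. The first order condition and the identity $r/(1+\theta)=(r+r')/2$ give
$$h'(z)=-rK\xi(z)^rz^{-r-1}=-rK\,z^{r'-1}(z^2+r-1)^{-(r+r')/2}.$$
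Taking $c=1/z$ shows that $h(z)\le Kz^{-r}$, so $h(\infty)=0$. Hence $h=(K/K_r)H_r$. As $z\downarrow0$, we have $\xi(z)\to0$ and $\xi(z)^rz^{-r}=O(z^{r'})$. Thus $h(0+)=1$, and $K=K_r$. ∎

The next lemma is the upper bound for martingales. It holds for every sample size.

**Lemma 2.3.** *Let $d_1,\dots,d_N$ be martingale differences with $\sum\|d_i\|_r^2\le1$ and $\max\|d_i\|_r\le\delta\le1$. Put $D_k=d_1+\dots+d_k$. For all $z>0$,*
$$P\big(\max_kD_k\ge z\big)\le H_r(z)+C\delta^{2\theta/3},\qquad P\big(\max_k|D_k|\ge z\big)\le K_rz^{-r}+C\delta^{2\theta/3}.$$

**Proof.** Discard the $d_i$ that vanish almost surely. For $c>0$, put
$$\tau_i=\|d_i\|_r^2,\qquad\eta=\delta^{2\theta/3},\qquad t_i=1+\eta-\sum_{j\le i}\tau_j,\qquad y_i=c(z-D_i).$$
Then $\tau_i\le\delta^2\le\eta\le t_i\le2$, so $t_{i-1}\le2t_i$. Let $\nu$ be the first $i$ with $y_i\le0$, or $N$ if there is none.

For $t\le2$, the function $u_{yy}(t,\cdot)$ is Hölder continuous of order $\theta$, with constant $Ct^{-\theta-\theta^2/2}\le Ct^{-3/2}$. For $y>0$, we also have $|u_t|\le C/t$ and $|u_{tt}|\le C/t^2$.

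On $\{i\le\nu\}$ we have $y_{i-1}>0$. Expand both $u(t_i,y_i)$ and $u(t_{i-1},y_{i-1})$ about $(t_i,y_{i-1})$. This gives
$$u(t_i,y_i)-u(t_{i-1},y_{i-1})\le-cd_iu_y+\big[\tfrac12c^2d_i^2u_{yy}-\tau_iu_t\big]+C\big(|cd_i|^{2+\theta}t_i^{-3/2}+\tau_i^2t_i^{-2}\big).$$
Multiply by the predictable indicator of $\{i\le\nu\}$ and take expectations.

The first term contributes zero, because $u_y$ is bounded and predictable. By (3) with $v=c^2d_i^2/\tau_i$, the bracket is at most $Kc^r|d_i|^r\tau_i^{1-r/2}$, which has expectation $Kc^r\tau_i$.

Since $2+\theta\le r$, we have $E|d_i|^{2+\theta}\le\delta^\theta\tau_i$. Comparison with integrals then bounds the sum of the expected remainders by
$$C\big(c^{2+\theta}\delta^\theta\eta^{-1/2}+\delta^2\eta^{-1}\big)\le C(1+c^{2+\theta})\eta.$$
Therefore
$$P\big(\max_kD_k\ge z\big)\le Eu(t_\nu,y_\nu)\le u(1+\eta,cz)+Kc^r+C(1+c^{2+\theta})\eta.\tag{6}$$
Here $u(1+\eta,cz)\le U(cz)+C\eta$. Choose the minimizer in (4), which satisfies $Kc^r\le1$. This proves the first inequality.

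For the second, we may assume $Kz^{-r}\le1$. Take $L=(1+\eta)^{\theta/2}$ and $c=L/z$. Stop when $y_i$ leaves $(0,2L)$, and replace $u$ by
$$\tilde u(t,y)=u(t,y)+u(t,2L-y).$$
For $t\le1+\eta$ and $0<y<2L$, at most one summand has nonzero derivatives, so $\tilde u$ satisfies (3). Also $\tilde u\ge1$ outside $(0,2L)$, and $\tilde u(t_0,y_0)=\tilde u(1+\eta,L)=0$. The argument for (6) now gives the bound $KL^rz^{-r}+C\eta\le Kz^{-r}+C\eta$. ∎

To attain the bound, we let the conditional variance follow $v^*$.

**Lemma 2.4.** *Consider negligible weights with $\sum w_i^2=1$, in rows of any finite lengths. Put*
$$Q(z)=\liminf_{n\to\infty}\ \sup P\Big(\sum w_ie_i\ge z\Big),$$
*where the supremum is over martingale differences with $\|e_i\|_r\le1$. Then $Q(z)=H_r(z)$ for all $z>0$.*

**Proof.** Lemma 2.3 gives $Q\le H_r$. Let $B$ be a Brownian motion.

*Step 1.* Let $\sigma$ be progressively measurable for the filtration of $B$. We claim that
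$$E\int_0^1|\sigma_t|^r\,dt<1\quad\Longrightarrow\quad Q(z)\ge P\Big(\int_0^1\sigma\,dB>z\Big).\tag{7}$$
The probability on the right is lower semicontinuous in $\sigma\in L^r(dt\times P)$. By the usual density of simple processes, it suffices to treat
$$\sigma_t=f_j(G_1,\dots,G_{j-1}),\qquad(j-1)/k<t\le j/k,\quad1\le j\le k,$$
where $G_j=\sqrt k\,(B_{j/k}-B_{(j-1)/k})$ and the $f_j$ are bounded and continuous.

Write $\|f_j\|_r$ for the norm of $f_j(G_1,\dots,G_{j-1})$. Jensen's inequality gives $k^{-1}\sum\|f_j\|_r^2<1$. Choose $v_j>\|f_j\|_r^2/k$ with $\sum v_j=1$. By negligibility, each row can be split into consecutive groups $I_1,\dots,I_k$ with $\sum_{i\in I_j}w_i^2\to v_j$.

With independent symmetric signs $\chi_i$, put
$$G_{nj}=v_j^{-1/2}\sum_{i\in I_j}w_i\chi_i,\qquad e_i=(kv_j)^{-1/2}f_j(G_{n1},\dots,G_{n,j-1})\,\chi_i\quad(i\in I_j).$$
The $e_i$ are martingale differences. By Lindeberg's theorem, $(G_{nj})_{j\le k}$ converges in law to $(G_j)_{j\le k}$. Hence $\max_i\|e_i\|_r<1$ for large $n$, and $\sum w_ie_i$ converges in law to $\int_0^1\sigma\,dB$. This proves (7).

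*Step 2.* Fix $z>0$ and let $\xi=\xi(z)\in(0,1)$. On the open set $\mathcal O=\{(t,y):t>0,\ 0<y<t^{\theta/2}\}$, the functions $u$ and $\sqrt{v^*}$ are smooth. Thus
$$dX_t=-\sqrt{v^*(1-t,X_t)}\,dB_t,\qquad X_0=\xi,$$
has a strong solution up to the time $\zeta\le1$ at which $(1-t,X_t)$ leaves $\mathcal O$. Put $\sigma_t=\sqrt{v^*(1-t,X_t)}$ for $t<\zeta$ and $\sigma_t=0$ afterwards. Let $J=E\int_0^1\sigma_t^r\,dt>0$.

Let $\zeta_k\uparrow\zeta$ be the exit times from compact sets exhausting $\mathcal O$. Itô's formula and the equality case of (3) give
$$Eu(1-\zeta_k,X_{\zeta_k})=U(\xi)+K\,E\int_0^{\zeta_k}\sigma_t^r\,dt.$$
The left side is at most one. So $J<\infty$, and $X_t$ has a limit $X_\zeta$ as $t\uparrow\zeta$.

If $X_\zeta>0$, then $X_\zeta=(1-\zeta)^{\theta/2}$, and $u(1-\zeta_k,X_{\zeta_k})\to0$. Letting $k\to\infty$, we obtain
$$\pi:=P\Big(\int_0^1\sigma\,dB=\xi\Big)=P(X_\zeta=0)\ge U(\xi)+KJ.\tag{8}$$

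*Step 3.* Put $c=J^{1/r}$ and $z_1=\xi/c$. Apply (7) to $\lambda\sigma/c$ and let $\lambda\uparrow1$. This shows that $Q(z')\ge\pi$ for all $0<z'<z_1$. Since $Q\le H_r$ and $H_r$ is continuous, (8) yields
$$H_r(z_1)\ge\pi\ge U(cz_1)+Kc^r.$$
By Lemma 2.2(ii), equality holds throughout and $cz_1=\xi(z_1)$. So $\xi(z_1)=\xi(z)$, and (5) gives $z_1=z$.

We have shown that $Q(z')\ge H_r(z)$ whenever $0<z'<z$. Let $z\downarrow z'$. ∎

To pass to mixingales, we use the truncation of McLeish [10] and Andrews [1], with the lags grouped dyadically in the spirit of Peligrad and Utev [12].

Suppose that $X_i$ is $\mathcal F_{i+M}$-measurable and $E_{i-M}X_i=0$. Then the $X_i$ are martingale differences along each residue class modulo $2M$. By (1) and the Cauchy–Schwarz inequality,
$$\Big\|\sum X_i\Big\|_q^2\le2M(q-1)\sum\|X_i\|_q^2\qquad(q\ge2).\tag{9}$$
For $k\ge0$, put
$$\varepsilon_i^{[k]}=E_{i+2^k}\varepsilon_i-E_{i-2^k}\varepsilon_i,\qquad\Delta_{ik}=\varepsilon_i^{[k]}-\varepsilon_i^{[k-1]},\qquad T_k=\sum_iw_i\Delta_{ik},$$
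where $\varepsilon_i^{[-1]}=0$. We have $\|\varepsilon_i-\varepsilon_i^{[k]}\|_2\le2\psi_{2^k}$, and (9) applies to $T_k$ with $M=2^k$. Hence
$$S_n=\sum_{k\ge0}T_k\ \text{ in }L^2,\qquad\|T_k\|_2\le C2^{k/2}\psi_{2^{k-1}}\quad(k\ge1).\tag{10}$$

**Lemma 2.5.** *Under (B2), there are index sets $G_n$ and numbers $\kappa_n\to0$ with the following property. For each row in $\mathcal E_n$, there are martingale differences $(e_i)_{i\in G_n}$ such that*
$$\|e_i\|_r\le1+\kappa_n,\qquad\Big\|S_n-\sum_{i\in G_n}w_ie_i\Big\|_2\le\kappa_n.$$

**Proof.** Fix $k$ and put $M=2^k$. By (10),
$$\Big\|S_n-\sum w_i\varepsilon_i^{[k]}\Big\|_2\le C\sum_{j\ge k}2^{j/2}\psi_{2^j}.$$
By Cauchy condensation, the right side tends to zero as $k\to\infty$.

Let $G$ consist of the $i$ such that $|w_i|>|w_j|$ whenever $0<|j-i|\le2M$. Distinct members of $G$ are more than $2M$ apart. If $i\notin G$, then $w_i^2\le|w_iw_j|$ for some $j$ with $0<|j-i|\le2M$. Since $\|\varepsilon_i^{[k]}\|_2\le1$, (9) gives
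$$\Big\|\sum_{i\notin G}w_i\varepsilon_i^{[k]}\Big\|_2^2\le2M\sum_{i\notin G}w_i^2\le4M\sum_{h=1}^{2M}\sum_i|w_iw_{i+h}|.$$
For fixed $k$, this tends to zero as $n\to\infty$.

For $i\in G$, let $A_i=\{|E_{i-M}\varepsilon_i|\le\sqrt{\psi_M}\}$. Then $A_i\in\mathcal F_{i-M}$ and $P(A_i^c)\le\psi_M$. Put $e_i=\varepsilon_i^{[k]}1_{A_i}$, so that $\|e_i\|_r\le1+\sqrt{\psi_M}$.

Both $e_i$ and $\varepsilon_i^{[k]}-e_i$ are martingale differences along $G$. Orthogonality and Hölder's inequality give
$$\Big\|\sum_{i\in G}w_i(\varepsilon_i^{[k]}-e_i)\Big\|_2\le2\psi_M^{1/2-1/r}.$$
All these bounds are uniform over $\mathcal E_n$. It remains to let $k=k_n\to\infty$ slowly enough. ∎

**Proof of Theorem 2.1.** Under (B1), the upper bounds in (i) and (ii) follow from Lemma 2.3 with $d_i=w_i\varepsilon_i$.

Under (B2), apply that lemma to $d_i=w_ie_i/(1+\kappa_n)$. The remainder in Lemma 2.5 exceeds $\sqrt{\kappa_n}$ in absolute value with probability at most $\kappa_n$, so the same upper bounds follow.

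Lemma 2.4 supplies the lower bound in (i). The convergence is uniform because the functions are monotone and $H_r$ decreases continuously from one to zero. Finally, (i) and the relation $z^rH_r(z)\to K_r$ show that the constant in (ii) cannot be reduced. ∎

When the weights are not scattered, serial correlation changes the scale of $S_n$. If the dependence is specified through martingale projections, the worst-case tail keeps its shape.

**Corollary 2.6.** *Let the weights be negligible. Let $\rho_k\ge0$, $k\in\mathbb Z$, satisfy $0<\sum\rho_k<\infty$, and put*
$$b_t=\sum_i|w_i|\rho_{i-t},\qquad\Lambda_n^2=\sum_{t\in\mathbb Z}b_t^2.$$
*Then $\sup P(S_n\ge z\Lambda_n)\to H_r(z)$ for each $z>0$. The supremum is over all mixingale rows with $\|(E_t-E_{t-1})\varepsilon_i\|_r\le\rho_{i-t}$ for all $i$ and $t$.*

**Proof.** We have $\sum\rho_k^2\le\Lambda_n^2\le(\sum\rho_k)^2$ and $b_t\le\max_i|w_i|\sum\rho_k$. Hence $\max_tb_t/\Lambda_n\to0$.

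The series $S_n=\sum_t(E_t-E_{t-1})S_n$ converges in $L^2$, and its terms have $L^r$ norms at most $b_t$. Lemma 2.3, applied to the finite partial sums divided by $\Lambda_n$, gives the upper bound.

For the lower bound, choose finite intervals $I_n$ with $\sum_{t\in I_n}b_t^2/\Lambda_n^2\to1$. Let $(e_t)_{t\in I_n}$ be martingale differences with $\|e_t\|_r\le1$. The errors $\varepsilon_i=\operatorname{sgn}(w_i)\sum_{t\in I_n}\rho_{i-t}e_t$ belong to the class, and they give $S_n=\sum_{t\in I_n}b_te_t$. Apply Lemma 2.4. ∎

**Remark 2.1.** (a) Negligibility cannot be omitted. A single symmetric sign equals $1$ with probability $1/2$, whereas $H_4(1)\approx0.405$.

(b) At a fixed $z$, Theorem 2.1 places the asymptotic two-sided worst case between $H_r(z)$ and $K_rz^{-r}$. We do not determine its exact value.

**Remark 2.2.** Theorem 2.6 of [4] states that the covariances of the errors do not contribute to the asymptotic variance. That statement needs a condition on the time order, such as scattering. For $\varepsilon_i=(\chi_i+\chi_{i-1})/\sqrt2$, with independent signs $\chi_i$ and equal weights on a growing run of consecutive indices, $\operatorname{Var}S_n$ tends to $2$ although $E\varepsilon_i^2=1$. We do not use that theorem.

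**Example 2.1.** Give equal weights to the $k_n$ nearest neighbors of $x\in[0,1]^p$, where $k_n\to\infty$ and $k_n/n\to0$. Then $n_x=k_n$, and the weights are negligible.

(i) Let $x_i=i\omega\bmod1$, with $1,\omega_1,\dots,\omega_p$ rationally independent. By equidistribution, the radius of the neighborhood tends to zero. On the other hand, $\|x_{i+h}-x_i\|\ge\operatorname{dist}(h\omega,\mathbb Z^p)>0$. So the weights are scattered.

(ii) Let $p=1$ and $x_i=i/n$. Then $\sum(w_{i+1}-w_i)^2=2/k_n$, so the weights are slowly varying.

**Example 2.2.** In the setting of Theorem 2.1, suppose that $Eg_n(x)-g(x)=o(n_x^{-1/2})$. Let $f_\alpha$ be the upper $\alpha$ point of $F_{r',r}$. The lower confidence bound
$$g_n(x)-\sqrt{f_\alpha/n_x}$$
then has worst-case coverage tending to exactly $1-\alpha$. For $r=4$,
$$H_4(z)=1-\Big(\frac{z^2}{z^2+3}\Big)^{2/3}\,\frac{z^2+5}{z^2+3},\qquad K_4=5.$$
The normal critical value $1.645$ has asymptotic worst-case error probability about $0.179$. The exact one-sided $5\%$ critical value is about $2.715$, whereas (1) and Markov's inequality give about $3.66$. For a two-sided $5\%$ interval, $\sqrt{10}\approx3.16$ suffices.

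## 3. Limit Distributions

We now fix the weights and allow any finite bound on the $r$th moments. Let $\gamma>1/2$.

**Assumption.** (B3) We have $\sup_{n,i}\|\varepsilon_i^{(n)}\|_r<\infty$, and the errors form an $L^2$-mixingale with $\sum_{m\ge1}m^{2\gamma-1}\psi_m^2<\infty$.

The mixingale numbers obtained in the proof of Theorem 3.1 of [4] satisfy this condition with $\gamma=1$. Call a probability law *attainable* if it is the weak limit of $S_n$ for some error array satisfying (B3). Put
$$s=\frac{4\gamma r}{4\gamma+r-2}\in(2,r).$$

**Theorem 3.1.** (i) *For any weights, (B3) implies $\sup_n\|S_n\|_s<\infty$.*

(ii) *For scattered weights, the attainable laws are exactly those with mean zero and a finite absolute moment of order $r$. Each is attained by martingale difference errors.*

(iii) *For slowly varying weights, the attainable laws are exactly those with mean zero and a finite absolute moment of order $s$.*

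The constructions use Skorokhod's embedding, with a clock that controls two moments at once.

**Lemma 3.2.** *Let $a,b>0$. There is a bounded martingale $(M_t)_{0\le t\le1}$ with $M_0=0$ and $M_1\in\{-a,b\}$ such that, for $t<t'$ and $q\in\{2,r\}$,*
$$E|M_{t'}-M_t|^q\le C(t'-t)^{q/2}E|M_1|^q.\tag{11}$$
*It can be chosen to depend measurably on $(a,b)$.*

**Proof.** By symmetry, assume $a\le b$. Let $\tau$ be the exit time of a Brownian motion $B$ from $(-a,b)$, and put $\pi(v)=P(\tau>v)$. Then $E\tau=EB_\tau^2=ab$. The Burkholder–Davis–Gundy and Doob inequalities give $E\tau^r\le CE|B_\tau|^{2r}\le Cab^{2r-1}$.

Use the bound $\pi(v)\le ab/v$ for $v\le b^2$, and the bound $\pi(v)\le Cab^{2r-1}v^{-r}$ for $v>b^2$. We obtain
$$I:=\int_0^\infty\pi(v)^{2/r}\,dv\le C(ab^{r-1})^{2/r}\le C\|B_\tau\|_r^2.$$

The map
$$v\longmapsto\frac12\int_0^v\Big(\frac{\pi^{2/r}}I+\frac\pi{ab}\Big)$$
is a bijection from $[0,\infty)$ onto $[0,1)$ with a positive continuous derivative. Let $V$ be its inverse, with $V(1)=\infty$, and put $M_t=B_{\tau\wedge V(t)}$.

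The quadratic variation of $M$ has density $\sigma_t^2=V'(t)1\{\tau>V(t)\}$. By the choice of $V$,
$$E\sigma_t^2=V'(t)\pi(V(t))\le2ab,\qquad\|\sigma_t^2\|_{r/2}=V'(t)\pi(V(t))^{2/r}\le2I.$$
The Burkholder–Davis–Gundy and Minkowski inequalities now give (11). Every step of the construction is measurable in $(a,b)$. ∎

**Proof of Theorem 3.1.** Constants in this proof may depend on $\gamma$ and on the bounds in (B3), but not on $n$.

*The moment bound.* Put
$$X=\sup_k2^{k(\gamma-1/2)}|T_k|,\qquad X'=\sup_k2^{-k/2}|T_k|.$$
By (9), (10) and the monotonicity of $\psi_m$,
$$EX^2\le C\Big(1+\sum_{k\ge1}2^{2k\gamma}\psi_{2^{k-1}}^2\Big)\le C.$$

For fixed $i$, each $\Delta_{ik}$ is a sum of at most two increments of the martingale $j\mapsto E_j\varepsilon_i$, and the intervals involved do not overlap. Since $r\ge2$, Burkholder's inequality gives $\sum_k\|\Delta_{ik}\|_r^r\le C\|\varepsilon_i\|_r^r$. By (9) and Jensen's inequality,
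$$E(X')^r\le C\sum_k\Big(\sum_iw_i^2\|\Delta_{ik}\|_r^2\Big)^{r/2}\le C\sum_iw_i^2\sum_k\|\Delta_{ik}\|_r^r\le C.$$

Splitting the following sum where its two bounds cross gives
$$|S_n|\le\sum_k\min\big(2^{-k(\gamma-1/2)}X,\ 2^{k/2}X'\big)\le CX^{1/(2\gamma)}(X')^{1-1/(2\gamma)}.$$
Since $1/s=1/(4\gamma)+(1-1/(2\gamma))/r$, Hölder's inequality proves (i).

*Necessity.* By (i), every attainable law has mean zero and a finite moment of order $s$.

Now let the weights be scattered. By the Cauchy–Schwarz inequality, (B3) implies $\sum\psi_m/\sqrt m<\infty$. So Lemma 2.5 applies after rescaling. Together with (1), it shows that $S_n$ differs by $o_P(1)$ from a sequence bounded in $L^r$. The limit therefore has a finite moment of order $r$.

*The construction.* Every law $\mu$ with mean zero is a mixture of mean zero laws on two-point sets $\{-a,b\}$ and of the unit mass at zero [8, Chap. 14]. Draw $(a,b)$ from the mixing distribution. Given $(a,b)$, take $M$ from Lemma 3.2; for the unit mass at zero, take $a=b=0$ and $M=0$. Then $Z=M_1$ has law $\mu$.

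Put $R=\max(a,b)$. For $q\ge1$, the atom of modulus $R$ contributes at least half of $E(|Z|^q\mid a,b)$. Hence, for $f\ge0$,
$$E\big[f(R)|Z|^q\big]\le2E\big[f(|Z|)|Z|^q\big].\tag{12}$$

Let $\ell=\ell(R)$ be a positive integer, to be specified. Divide the positive integers into consecutive blocks $I_j$ of length $\ell$, and put
$$v_j=\sum_{i\in I_j}w_i^2,\qquad t_j=v_1+\dots+v_j,\qquad D_j=M_{t_j}-M_{t_{j-1}}.$$
Define
$$\varepsilon_i=\operatorname{sgn}(w_i)\,\frac{D_j}{\sqrt{\ell v_j}}\qquad(i\in I_j),$$
with $\varepsilon_i=0$ if $v_j=0$. Let $\mathcal F_i$ be generated by $(a,b)$ and by the $D_j$ whose blocks begin at or before $i$. The errors are adapted and have mean zero. By (11),
$$E(|\varepsilon_i|^q\mid a,b)\le C\ell^{-q/2}E(|Z|^q\mid a,b),\qquad q\in\{2,r\}.\tag{13}$$

*Sufficiency in (ii).* Suppose $E|Z|^r<\infty$, and take $\ell=1$. The errors are martingale differences, bounded in $L^r$ by (13), and $S_n=Z$ for every $n$.

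*Sufficiency in (iii).* Suppose $E|Z|^s<\infty$, and take $\ell(R)=\max(1,\lceil R^{2(1-s/r)}\rceil)$. By (12) and (13),
$$E|\varepsilon_i|^r\le CE\big[\ell(|Z|)^{-r/2}|Z|^r\big]\le CE|Z|^s.$$

On $\{\ell\le m\}$, the index $i-m$ precedes the block of $i$, so $E_{i-m}\varepsilon_i=0$ there. By (13), Definition 1.1 holds with
$$\psi_m^2=CE\big[\ell^{-1}Z^2\,1\{\ell>m\}\big].$$
The definition of $s$ is equivalent to $2+2(2\gamma-1)(1-s/r)=s$. Using (12), we get
$$\sum_{m\ge1}m^{2\gamma-1}\psi_m^2\le CE\big[\ell(R)^{2\gamma-1}Z^2\big]\le CE\big(Z^2+|Z|^s\big)<\infty.$$
Thus (B3) holds.

It remains to prove convergence. Omitting the blocks with $v_j=0$, we have
$$S_n=\sum_jc_jD_j,\qquad c_j=(\ell v_j)^{-1/2}\sum_{i\in I_j}|w_i|\in[0,1].$$
The number $v_j(1-c_j^2)$ is the sum of the squared deviations of the $|w_i|$, $i\in I_j$, from their mean. It is therefore at most $\ell^2\sum_{i\in I_j}(w_{i+1}-w_i)^2$. By orthogonality and (11),
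$$E\big((S_n-Z)^2\mid a,b\big)\le Cab\sum_jv_j(1-c_j)^2\le Cab\,\ell^2\sum_i(w_{i+1}-w_i)^2\longrightarrow0.$$
Hence $S_n\to Z$ in probability. ∎

**Remark 3.1.** Since $s>2$, part (i) shows that $\operatorname{Var}S_n$ converges to the variance of the limit law. Every attainable law with variance one is thus also a limit of $(g_n(x)-Eg_n(x))/\sqrt{\operatorname{Var}g_n(x)}$. Standardizing by the true variance does not restore normality.

**Example 3.1.** Take $r=4$, $\gamma=1$, and the nearest neighbor estimator of Example 2.1. For the design $x_i=i\omega\bmod1$, the attainable laws are the centered laws with a finite fourth moment. For the design $x_i=i/n$, they are the centered laws with a finite absolute moment of order $8/3$.
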